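# Accumulating Jacobians Beyond Face Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic differentiation obtains a Jacobian by summing products of local derivatives over the paths of a computational graph. Schedules for this task are usually built by eliminating vertices, edges, or faces. Face elimination, the most general of the three, has been believed since 2004 to attain the fewest multiplications that the chain rule permits. We show that it can miss this optimum by a polynomial factor. Specifically, we construct a sparse network with $N$ inputs, $N$ outputs, and three hidden layers whose Jacobian can be computed with $O(N^2)$ additions and multiplications, while every face elimination sequence needs $\Omega(N^{15/7})$ multiplications. The local derivatives are independent, and the faster program uses no subtraction or division. We also prove polynomial gaps between vertex and edge elimination and between edge and face elimination. Moreover, no fixed number of separate elimination passes removes the loss. On the positive side, a schedule based on minimum cuts is asymptotically optimal when inputs and outputs are replicated. A counterexample with 34 vertices can be checked by hand.

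## 1 Introduction

The cost of computing derivatives shapes which learning algorithms are practical. For a scalar loss, backpropagation is optimal up to a constant. For a function with many inputs and outputs, the cost depends heavily on how the chain rule is evaluated. Each entry of the Jacobian is a sum of path products (Bauer, 1974), and *optimal Jacobian accumulation* asks for the fewest multiplications that produce all these sums (Griewank and Walther, 2008).

The standard approach transforms the graph by local steps until only the Jacobian remains. Vertex elimination (Griewank and Reese, 1991) contains the forward and reverse modes. It was refined to edge elimination (Naumann, 1999) and then to face elimination (Naumann, 2004). These rules provide the search spaces for current optimizers, including heuristics (Crane et al., 2026) and reinforcement learning (Lohoff and Neftci, 2024). Recent theory has focused on the difficulty of the search (Aksoy et al., 2023). Accumulation is NP-complete when local derivatives may coincide (Naumann, 2008), and optimal vertex elimination is NP-complete even when they are independent (Bentert et al., 2025).

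A more basic question is whether these spaces contain a good schedule at all. Naumann's *lion* graph shows that edge elimination can beat vertex elimination. On his *bat* graph, face elimination uses 22 multiplications where edge elimination needs 23 (see Naumann et al., 2023). To our knowledge, only constant-factor gaps have been published. Face elimination was introduced as the rule that reaches the minimum, and we call the claim that it always does so the *face elimination conjecture*. Zhou (2020) reproduces passages from earlier work that record the lack of a proof and announce an outline of one. We know of neither a complete proof nor a counterexample. The claim concerns additions and multiplications only, since subtraction permits fast matrix multiplication (Strassen, 1969).

Related restrictions have been studied elsewhere. Shortest-path hub labels that follow one vertex order can be polynomially larger than unrestricted labels (Goldberg et al., 2013). Face elimination follows no vertex order, so that separation does not apply to it. It is closer to byte-pair encoding, where a merge affects every occurrence of a pair (Kozma and Voderholzer, 2024). Our lower bounds use the corresponding property for paths.

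We disprove the conjecture by a polynomial factor, using only three hidden layers (Thm. 3.1). The same construction shows that each of the three rules is polynomially stronger than the preceding one (Thm. 4.1). Furthermore, a polynomial loss remains with any fixed number of independent elimination passes (Thm. 4.2). For graphs with replicated inputs and outputs, we determine the asymptotic optimum and attain it in polynomial time (Thm. 4.3). Finally, we give a small counterexample of the least possible depth (Prop. 5.1).

## 2 Preliminaries

Let $G=(V,E)$ be a finite directed acyclic graph without parallel edges or isolated vertices. Its sources $S$ are the inputs, its sinks $T$ are the outputs, and all other vertices are *hidden*. A *full path* runs from a source to a sink. Each edge $e$ carries its own indeterminate $c_e$, which represents a local derivative. For $u\neq v$, put

$$J(u,v)=\sum_{\pi:\,u\to v}\ \prod_{e\in\pi}c_e, \tag{1}$$

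where $\pi$ ranges over directed paths. The Jacobian is $(J(s,t))_{s\in S,\,t\in T}$.

**Definition 2.1.** A *chain-rule program* starts from the labels $c_e$. It repeatedly forms the sum or product of two available values until every nonzero polynomial $J(s,t)$ is available. The least number of multiplications in such a program is $\mathrm{CR}(G)$.

**Definition 2.2.** Let $v$ be hidden. *Front elimination* of an edge $(u,v)$ adds $c_{uv}c_{vw}$ to the label of $(u,w)$ for every edge $(v,w)$, creating $(u,w)$ if necessary, and then deletes $(u,v)$. *Back elimination* of $(v,w)$ is the mirror image. A hidden vertex with no incoming or no outgoing edge is deleted. *Vertex elimination* of $v$ front-eliminates all its incoming edges. The least numbers of products needed to remove all hidden vertices by edge eliminations and by vertex eliminations are $\mathrm{EE}(G)$ and $\mathrm{VE}(G)$.

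Face elimination acts on the *line graph*. This graph has an *inner node* with label $c_e$ for each edge $e$, and a *terminal* for each source and sink. Its arcs are $s\to(s,v)$, $(u,v)\to(v,w)$, and $(v,t)\to t$. An arc between two inner nodes is a *face*. Inner nodes with the same predecessors and the same successors are *twins*.

**Definition 2.3.** To *eliminate* a face $(i,j)$:

1. Create a node with the predecessors of $i$, the successors of $j$, and label $c_ic_j$.
2. Delete the arc $(i,j)$.
3. Delete $i$ if it has no successor, and delete $j$ if it has no predecessor.

Twins may be *merged* at no cost by adding their labels. A sequence is *complete* if no face remains. The least number of eliminations in a complete sequence is $\mathrm{FE}(G)$.

In the rule of Naumann (2004), merges are automatic, and merging the newly created node is called *absorption*. Our lower bounds allow any choice of merges. In our upper bounds, every pair of twins is absorbed immediately. The results therefore hold under either convention.

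An edge elimination amounts to eliminating all faces that leave one node, or all faces that enter it, with absorption. Hence

$$\mathrm{CR}(G)\le \mathrm{FE}(G)\le \mathrm{EE}(G)\le \mathrm{VE}(G). \tag{2}$$

The face elimination conjecture states that the first inequality is always an equality.

## 3 Suboptimality with three hidden layers

We begin with the main result.

**Theorem 3.1.** *For every $m\ge2$, there is a layered graph $G$ with $N=m^7+m^6+m^5$ sources, $N$ sinks, and three hidden layers of width $m^6$, such that the following hold:*

*i. All $N^2$ entries of the Jacobian are nonzero.*

*ii. A chain-rule program computes them with at most $15m^{14}\le15N^2$ multiplications and at most as many additions.*

*iii. $\mathrm{FE}(G)\ge m^{15}/7=\Omega(N^{15/7})$.*

Appx. A.3 gives the proof. The program multiplies factors in path order, so it does not use commutativity of multiplication. It is optimal up to a constant even among algorithms with subtraction and division. Indeed, the $N^2$ entries are linearly independent modulo affine functions of the labels, and each multiplication or division adds at most one dimension to the span of the available values.

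The construction starts from the identity

$$J(s,t)=\sum_{v\text{ in layer }j}J(s,v)\,J(v,t), \tag{3}$$

which holds for every hidden layer $j$. Only vertices that are both reachable from $s$ and able to reach $t$ contribute. A program can compute all forward and backward values first. For each entry, it can then use the layer where these two supports have the smallest intersection. The following graphs let us prescribe the sizes of the intersections.

**Definition 3.2.** Fix $L\ge2$, $d\ge1$, and finite sets of source and sink *types*. Each source type $a$ has nonnegative integers $\sigma_a(1),\dots,\sigma_a(L)$ with increments in $\{0,\dots,d\}$. Each sink type $b$ has nonnegative integers $\tau_b(1),\dots,\tau_b(L)$ with decrements in $\{0,\dots,d\}$. Let $Q$ be the set of words of length $d$ over $\{1,\dots,m\}$. The graph $H_m$ is defined as follows.

- Each of its $L$ hidden layers is a copy of $Q^{L-1}$, of size $n=m^{d(L-1)}$. A vertex $y$ in layer $j$ has an edge to $y'$ in layer $j+1$ when $y_i=y_i'$ for all $i\ne j$.
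- A source of type $a$ consists of one of $m^{\sigma_a(1)}$ tags and words $\alpha_1,\dots,\alpha_{L-1}$, where $\alpha_i$ has length $\sigma_a(i+1)-\sigma_a(i)$. It has an edge to each $y$ in layer 1 such that every $\alpha_i$ is a prefix of $y_i$.
- A sink of type $b$ consists of one of $m^{\tau_b(L)}$ tags and words $\beta_i$ of lengths $\tau_b(i)-\tau_b(i+1)$. It has an edge from each $y$ in layer $L$ such that every $\beta_i$ is a prefix of $y_i$.

There are $m^{\sigma_a(L)}$ sources of type $a$ and $m^{\tau_b(1)}$ sinks of type $b$. Evaluating Eq. (3) at layer $j$ for all entries of types $(a,b)$ takes $n\,m^{w_{ab}(j)}$ multiplications, where

$$w_{ab}(j)=\sigma_a(j)+\tau_b(j).$$

For Thm. 3.1, take $L=d=3$, so that the hidden layers have the sparsity pattern of a Monarch matrix (Dao et al., 2022). Use three types:

$$\sigma_A=(4,4,6),\quad \sigma_B=(2,5,5),\quad \sigma_C=(3,4,7),\qquad \tau_b(j)=\sigma_b(4-j). \tag{4}$$

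**Table 1.** The exponents $w_{ab}(1),w_{ab}(2),w_{ab}(3)$. Values at most 8 are bold.

| | sink $A$ | sink $B$ | sink $C$ |
|---|---|---|---|
| source $A$ | 10, **8**, 10 | 9, 9, **8** | 11, **8**, 9 |
| source $B$ | **8**, 9, 9 | **7**, 10, **7** | 9, 9, **8** |
| source $C$ | 9, **8**, 11 | **8**, 9, 9 | 10, **8**, 10 |

Every pair of types has a cheap layer. However, once face elimination multiplies two adjacent factors, every path that currently contains both is committed to their product. In Table 1, the preferences conflict, so that any order of these commitments deprives some pair of its cheap layer.

## 4 Suboptimality with other rules and multiple passes

Other choices of types show that the remaining inequalities in Eq. (2) also admit polynomial gaps.

**Theorem 4.1.** *There are infinite families of layered graphs with the following properties, respectively:*

*i. There are two hidden layers, and $\mathrm{VE}(G)/\mathrm{EE}(G)=\Omega(|V|^{1/3})$.*

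*ii. There are four hidden layers, and $\mathrm{EE}(G)/\mathrm{FE}(G)=\Omega(|V|^{1/15})$.*

Appx. A.4 gives the proof. In particular, an optimizer over vertex orders can be polynomially suboptimal even when it finds the best order.

One might try to repair face elimination by dividing the work into a few parts, each with its own copy of the graph. To cover this possibility, define a *pass* as a face elimination sequence, complete or not, on a subgraph formed by some full paths. A pass *finishes* a path if it multiplies out the whole path, as made precise in Appx. A.1. Let $\mathrm{FE}_k(G)$ be the least total cost of $k$ passes that together finish every full path. This includes any division of the Jacobian entries into $k$ groups that are accumulated separately.

**Theorem 4.2.** *For every $k\ge1$, there are $\varepsilon_k>0$ and an infinite family of layered graphs of bounded depth such that*

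$$\mathrm{FE}_k(G)/\mathrm{CR}(G)=\Omega(|V|^{\varepsilon_k}).$$

*The depth and the implicit constant depend only on $k$.*

The proof, in Appx. A.5, applies the Hales–Jewett theorem to the pinwheel partition of a $3\times3$ array. This partition is a familiar example from communication complexity (Kushilevitz and Nisan, 1997).

### 4.1 Results with minimum cuts

The faster programs choose a separate cut for each entry, and this extends to arbitrary graphs. Let $\kappa(s,t)$ be the least number of hidden vertices that meet every path from $s$ to $t$ with at least two edges. Put $K(G)=\sum_{s,t}\kappa(s,t)$. Let $G^{(r)}$ be obtained by replacing each source and each sink by $r$ copies with independent edge labels.

**Theorem 4.3.** *Every graph satisfies $\mathrm{CR}(G)\ge K(G)$. Moreover,*

$$r^2K(G)\le \mathrm{CR}(G^{(r)})\le r^2K(G)+r(|S|+1)|T||E|,$$

*and a program meeting the upper bound can be found in time polynomial in $|V|$ and $r$.*

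Appx. A.6 gives the proof. Small separators have been used before to speed up differentiation (Bischof and Haghighat, 1996) and to bound elimination costs (Naumann and Hu, 2008). Our lower bound uses the parse-tree method of Jerrum and Snir (1982).

## 5 A small counterexample

If all paths have at most two edges, vertex elimination costs exactly $K(G)$. By Thm. 4.3, all four costs in Eq. (2) then agree. The conjecture fails as soon as paths of three edges are allowed.

Let $D_r$ have six hidden vertices $p,p_1,p_2,q,q_1,q_2$, joined by the edges

$$p\to q,\qquad p\to q_1,\qquad p\to q_2,\qquad p_1\to q,\qquad p_2\to q.$$

For each type $a\in\{1,2\}$, add $r$ sources with edges to $p,p_a,q_{3-a}$, and $r$ sinks with edges from $q,q_a,p_a$.

**Proposition 5.1.** *We have $\mathrm{CR}(D_r)\le8r^2+12r$ and $\mathrm{FE}(D_r)\ge9r^2+6r$.*

Appx. A.7 gives the proof. For $r=7$, the graph has 34 vertices. Its Jacobian can be computed with 476 multiplications, whereas face elimination needs at least 483.

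## 6 Conclusion

We have shown that face elimination does not solve optimal Jacobian accumulation, and that each inequality in Eq. (2) can be loose by a polynomial factor. The loss of face elimination persists with any fixed number of passes. Choosing cuts separately for different entries avoids it on our examples and is asymptotically optimal under replication. These results have several limitations. We have not determined the largest possible exponents, and the polynomial gaps use graphs of unbounded degree. The lower bounds also do not cover graph transformations that subtract or divide.

# Appendix

## A Proofs

### A.1 Tracking paths through an elimination

Give each initial inner node the *tail* and *head* of its edge. A terminal is its own tail and head. The node created by eliminating $(i,j)$ receives the tail of $i$ and the head of $j$. The following properties hold throughout:

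1. Along every arc, the head of the first node is the tail of the second.
2. The tail of an inner node strictly precedes its head in $G$.
3. Every inner node has a predecessor and a successor.

For the third property, note that when $i$ is deleted, its predecessors have the new node as a successor. The case of $j$ is symmetric. By the first and third properties, twins have equal tails and equal heads, so merging preserves these notions.

For each full path $\pi$, we maintain a *route* between its two terminals in the current line graph. We also maintain a division of $\pi$ into consecutive *segments*, one held by each inner node of the route. The ends of the segments are the *breakpoints* of $\pi$. Initially, the segments are the edges.

If $(i,j)$ is eliminated and the route uses this arc, replace $i,j$ by the new node and concatenate their segments. This removes one breakpoint. Otherwise the route stays unchanged. It remains valid, since any route through a deleted node uses $(i,j)$. A merge only renames a node of the route.

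Every path between terminals in the line graph is the route of some full path. This holds initially and is preserved by merges. After an elimination, such a path is either an old path that avoids the arc $(i,j)$, or an old path with $i,j$ replaced by the new node.

A full path is *finished* when it has one segment. Every face extends to a path between terminals, so a sequence is complete exactly when it finishes all full paths. The *pivot* of a finished path with at least two edges is the last breakpoint removed from it.

**Lemma A.1.** *Let $\omega$ be a common subpath of full paths $\pi$ and $\pi'$. Suppose both ends of $\omega$ are currently breakpoints of both paths. Then the paths have the same segments along $\omega$, held by the same nodes. In particular, the next elimination removes an interior breakpoint of $\omega$ from $\pi$ if and only if it removes it from $\pi'$.*

*Proof.* We use induction on the number of operations. The claim holds initially. Breakpoints are never created, so if the hypothesis holds after an operation, it also held before. The routes therefore agreed along $\omega$ before the operation.

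A merge renames nodes identically in both routes. An elimination that keeps the ends of $\omega$ can affect this part of a route only if the eliminated arc lies within it. In that case, it affects both routes identically. The last assertion follows because the two nodes around an interior breakpoint are the same on both routes. ∎

The *triple* of an elimination of $(i,j)$ is $(\operatorname{tail}i,\operatorname{head}i,\operatorname{head}j)$. An elimination that finishes a path from $s$ to $t$ with pivot $v$ has triple $(s,v,t)$. Thus distinct source–pivot–sink triples require distinct eliminations.

An edge elimination acts at one hidden vertex $v$ and one node $i$, with $v$ the head of $i$ for front elimination and the tail for back elimination. It removes $v$ from exactly those paths whose routes contain $i$. The last assertion of Lemma A.1 therefore also holds for an entire edge elimination.

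### A.2 Counting in the layered graphs

**Lemma A.2.** *In $H_m$, there are $n\,m^{w_{ab}(j)}$ triples $(s,v,t)$ that lie on a full path and have $s$ of type $a$, $v$ in layer $j$, and $t$ of type $b$. Each lies on the same number of full paths. Moreover,*

$$\mathrm{CR}(H_m)\le n\Big(\sum_{a}\sum_{j<L}m^{d+\sigma_a(j)}+\sum_b\sum_{j>1}m^{d+\tau_b(j)}+\sum_{a,b}m^{\min_jw_{ab}(j)}\Big). \tag{5}$$

*The corresponding program uses no more additions than multiplications.*

*Proof.* There is exactly one path from any $y$ in layer 1 to any $y'$ in layer $L$. Its vertex in layer $j$ is

$$(y'_1,\dots,y'_{j-1},y_j,\dots,y_{L-1}).$$

Hence a source reaches a vertex $v$ of layer $j$ exactly when $\alpha_i$ is a prefix of $v_i$ for every $i\ge j$. Its tag and its words $\alpha_1,\dots,\alpha_{j-1}$ are unrestricted. So $m^{\sigma_a(j)}$ sources of type $a$ reach $v$, each by $\prod_{i<j}m^{d-|\alpha_i|}$ paths.

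Symmetrically, $v$ reaches $m^{\tau_b(j)}$ sinks of type $b$, each by $\prod_{i\ge j}m^{d-|\beta_i|}$ paths. This proves the first two assertions.

Compute all nonzero $J(s,v)$ for hidden $v$, one layer at a time. There are $nm^d$ edges between consecutive hidden layers. Passing from layer $j$ to layer $j+1$ therefore costs $nm^{d+\sigma_a(j)}$ multiplications for type $a$. Compute all nonzero $J(v,t)$ backward in the same way. Finally, for each pair of types, apply Eq. (3) at a layer that minimizes $w_{ab}$. This gives Eq. (5), and each addition accumulates a new product. ∎

A *bundle* consists of a path $v_1\to\cdots\to v_L$ through the hidden layers, one source $s_a$ of each type adjacent to $v_1$, and one sink $t_b$ of each type adjacent to $v_L$. Write $\pi_{ab}$ for its full path from $s_a$ to $t_b$.

**Lemma A.3.** *Suppose some passes together finish every full path of $H_m$. Assign to each path a pass that finishes it, and define its pivot using that pass. Let $\mathcal P$ be a set of type pairs and $W$ an integer. Suppose every bundle has a path $\pi_{ab}$, with $(a,b)\in\mathcal P$, whose pivot $v_j$ satisfies $w_{ab}(j)\ge W$. Then the passes contain at least $nm^W/|\mathcal P|$ eliminations.*

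*Proof.* Choose the hidden path of a bundle uniformly. Then choose each of its sources and sinks uniformly among the allowed ones. The numbers of choices do not depend on the hidden path, so $\pi_{ab}$ is uniform among all full paths of types $(a,b)$.

By a union bound, there is $(a,b)\in\mathcal P$ such that at least a fraction $1/|\mathcal P|$ of these paths have their pivot in a layer $j$ with $w_{ab}(j)\ge W$. By Lemma A.2, one triple in such a layer lies on at most a fraction $1/(nm^W)$ of the paths of these types. At least $nm^W/|\mathcal P|$ distinct source–pivot–sink triples therefore occur. ∎

### A.3 Proof of Theorem 3.1

Take $H_m$ with the parameters in Eq. (4). It has the stated numbers of vertices. Every vertex of layer 1 reaches every vertex of layer 3, so every Jacobian entry is nonzero. Eq. (5) and Table 1 give

$$\mathrm{CR}(H_m)\le10m^{14}+7m^{13}+2m^{12}+2m^{11}\le15m^{14}.$$

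Now fix a complete face elimination sequence and a bundle. Let $\mathcal P$ contain the seven pairs other than $AA$ and $BB$. Each corresponding path has exactly one *cheap* vertex, at which its exponent is 8:

$$v_1\text{ for }BA,CB;\qquad v_2\text{ for }AC,CA,CC;\qquad v_3\text{ for }AB,BC.$$

All its other exponents are at least 9. We show that some pivot is not cheap.

Call the removal of $v_1$ from a path with source type $A$ *harmless*. Likewise, call the removal of $v_3$ from a path with sink type $A$ harmless. Consider the first elimination that makes any other removal from one of the seven paths, say $\pi_{ab}$. Such an elimination exists because all paths are eventually finished.

Just before it, $v_2$ is a breakpoint of all seven paths. So is $v_1$ whenever the source type is not $A$, and $v_3$ whenever the sink type is not $A$. The following table lists all possible cases. In each row, Lemma A.1 applies to the indicated subpath.

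| Removed vertex | Types of $\pi_{ab}$ | Common subpath | Also removed from |
|---|---|---|---|
| $v_1$ | $a=B$ | $s_B$ to $v_2$ | $\pi_{BA}$ |
| $v_1$ | $a=C$ | $s_C$ to $v_2$ | $\pi_{CB}$ |
| $v_3$ | $b=B$ | $v_2$ to $t_B$ | $\pi_{AB}$ |
| $v_3$ | $b=C$ | $v_2$ to $t_C$ | $\pi_{BC}$ |
| $v_2$ | $a=A,\ b\ne A$ | $s_A$ to $v_3$ | $\pi_{AC}$ |
| $v_2$ | $a\ne A,\ b=A$ | $v_1$ to $t_A$ | $\pi_{CA}$ |
| $v_2$ | $a\ne A,\ b\ne A$ | $v_1$ to $v_3$ | $\pi_{CC}$ |

The path in the last column loses its cheap vertex while retaining another hidden breakpoint. Its pivot is therefore not cheap. Lemma A.3 with $W=9$ gives $\mathrm{FE}(H_m)\ge m^{15}/7$. ∎

### A.4 Proof of Theorem 4.1

**Part i.** Take $L=d=2$ and

$$\sigma_A=\tau_A=(2,2),\qquad \sigma_B=(1,3),\qquad \tau_B=(3,1).$$

Then $n=m^2$, $|V|=\Theta(m^3)$, $w_{AB}=(5,3)$, and $w_{BA}=(3,5)$. Under vertex elimination, all paths of a bundle have the same pivot, namely the later eliminated of $v_1$ and $v_2$. One of $\pi_{AB}$ and $\pi_{BA}$ has exponent 5 there. Lemma A.3 gives $\mathrm{VE}(H_m)\ge m^7/2$.

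For the upper bound, proceed as follows:

1. Front-eliminate the initial edges leaving $A$-sources, at cost $m^6$.
2. Back-eliminate the initial edges entering $A$-sinks, at cost $2m^6$.
3. Eliminate layer 1, at cost $2m^5$.
4. Eliminate layer 2, at cost $m^6+m^5$.

Thus $\mathrm{EE}(H_m)\le4m^6+3m^5$, and the ratio is $\Omega(m)=\Omega(|V|^{1/3})$.

**Part ii.** Take $L=d=4$. Obtain $\sigma$ and $\tau$ by adding 8 to every entry of the row and column headings below. The body of the table is then $w_{ab}-16$.

| | $A$: 6, 5, 2, 2 | $B$: 5, 5, 4, 0 | $C$: 7, 4, 3, 1 |
|---|---|---|---|
| $A$: 2, 3, 3, 6 | 8, 8, **5**, 8 | 7, 8, 7, **6** | 9, 7, **6**, 7 |
| $B$: 0, 3, 5, 5 | **6**, 8, 7, 7 | **5**, 8, 9, **5** | 7, 7, 8, **6** |
| $C$: 1, 2, 4, 7 | 7, 7, **6**, 9 | **6**, 7, 8, 7 | 8, **6**, 7, 8 |

Here $n=m^{12}$ and $|V|=\Theta(m^{15})$. Call the bold positions cheap.

*Lower bound for edge elimination.* Fix a bundle, and again omit $AA$ and $BB$. Removals of $v_1$ or $v_2$ with source type $A$, and of $v_4$ with sink type $A$, are harmless. Consider the first edge elimination that makes another removal, from a path $\pi_{ab}$. Just before it, $v_3$ is a breakpoint of all seven paths.

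- If it removes $v_1$, apply Lemma A.1 from $s_a$ to $v_3$. It also removes $v_1$ from $\pi_{BA}$ or $\pi_{CB}$.
- If it removes $v_2$, apply the lemma from $v_1$ to $v_3$. It also removes $v_2$ from $\pi_{CC}$.
- If it removes $v_4$, apply the lemma from $v_3$ to $t_b$. It also removes $v_4$ from $\pi_{AB}$ or $\pi_{BC}$.
- Suppose it removes $v_3$. By the lemma, the node before $v_3$ on this route also lies on the route of $\pi_{AC}$ if $a=A$, and of $\pi_{CA}$ otherwise. The node after $v_3$ also lies on the route of $\pi_{CA}$ if $b=A$, and of $\pi_{AC}$ otherwise. The edge elimination acts on one of these two nodes, so it removes $v_3$ from $\pi_{AC}$ or $\pi_{CA}$.

In every case, a path loses its only cheap vertex while retaining another hidden breakpoint. Lemma A.3 with $W=23$ gives $\mathrm{EE}(H_m)\ge m^{35}/7$.

*Upper bound for face elimination.* First consider the graph $B_0$ consisting of one bundle. Write its path of types $(a,b)$ as the edge sequence $x_aefgz_b$. Eliminate the following faces in order, where each face is named by its two segments.

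| Step | Face | Paths affected |
|---|---|---|
| 1 | $x_A,\ e$ | $AA,AB,AC$ |
| 2 | $x_Ae,\ f$ | $AA,AB,AC$ |
| 3 | $g,\ z_A$ | $AA,BA,CA$ |
| 4 | $f,\ g$ | $BB,BC,CB,CC$ |
| 5 | $g,\ z_C$ | $AC$ |
| 6 | $x_Aef,\ g$ | $AB$ |
| 7 | $fg,\ z_B$ | $BB,CB$ |
| 8 | $e,\ fgz_B$ | $BB,CB$ |
| 9 | $x_C,\ e$ | $CA,CC$ |
| 10 | $x_Ce,\ f$ | $CA$ |
| 11 | $f,\ gz_A$ | $BA$ |
| 12 | $e,\ fgz_A$ | $BA$ |
| 13 | $x_B,\ e$ | $BC$ |
| 14 | $x_Be,\ fg$ | $BC$ |
| 15 | $fg,\ z_C$ | $CC$ |

Each path now has one hidden breakpoint. It is $v_1$ for $BA,BB,CB$; $v_2$ for $CC$; $v_3$ for $AA,AC,CA$; and $v_4$ for $AB,BC$. All are cheap. Nine further eliminations finish the paths. No two inner nodes in this sequence have the same tail and head.

We lift the sequence to $H_m$. Each vertex of $B_0$ represents a *class* of vertices: a source type, a hidden layer, or a sink type. We maintain the following invariant:

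- Over a node with tail class $X$ and head class $Z$, there is exactly one node for each pair $(x,z)\in X\times Z$ joined by a path. Terminals lie over their corresponding terminals.
- Two nodes are adjacent exactly when the nodes below them are adjacent and the head of the first equals the tail of the second.

The invariant holds initially. To lift the elimination of a face $(I,I')$, eliminate every face over it. During this phase, the predecessors of a node over $I$ remain fixed and depend only on its tail. Likewise, the successors of a node over $I'$ remain fixed and depend only on its head. New nodes with equal endpoints are therefore twins and are absorbed immediately. There are no other twins, since all other endpoint pairs are distinct.

Every required new endpoint pair arises, because a path between its two vertices crosses the middle class. Also, each hidden vertex reaches every later class and is reached from every earlier class. Hence all nodes over $I$ are deleted if $I$ is deleted, and none are deleted otherwise. The same holds for $I'$. The invariant is preserved, and the lifted sequence is complete.

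Each phase uses one elimination per connected triple of vertices in its three classes. In the first 15 phases, the classes do not include both a source type and a sink type. Each such triple extends either to a path from a source of one fixed type to layer 4, or to a path from layer 1 to a sink of one fixed type. The extension determines the triple. As $\sigma_a(1),\tau_b(4)\le10$, a phase has at most $n^2m^{10}=m^{34}$ triples.

Each of the last nine phases costs at most $nm^{22}=m^{34}$ by Lemma A.2. Thus $\mathrm{FE}(H_m)\le24m^{34}$, and the ratio is $\Omega(m)=\Omega(|V|^{1/15})$. ∎

### A.5 Proof of Theorem 4.2

Consider the array

$$\lambda=\begin{pmatrix}1&4&4\\5&2&5\\1&2&3\end{pmatrix}.$$

For each value, the cells containing it form a product of a set of rows and a set of columns.

**Lemma A.4.** *Let nine full paths $\pi_{ab}$, with $a,b\in\{1,2,3\}$, join three sources to three sinks through one common hidden path. Let $u_1,\dots,u_5$ be distinct vertices in this order on the common path. No pass finishes all nine paths with pivot $u_{\lambda(a,b)}$ for every $\pi_{ab}$.*

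*Proof.* Suppose a pass finishes all nine. Consider the first elimination that removes some $u_i$ from one of them, disregarding removals of $u_1$ in row 2 and of $u_5$ in column 2. Just before it, $u_2,u_3,u_4$ are breakpoints of all nine paths. So is $u_1$ in rows 1 and 3, and $u_5$ in columns 1 and 3.

By Lemma A.1, a removal before $u_3$ affects an entire row, and a removal after $u_3$ affects an entire column. There are five cases.

- Removing $u_1$ in row $a\in\{1,3\}$ removes it from $\pi_{a1}$.
- Removing $u_2$ in row 2 removes it from $\pi_{22}$. Removing it in row 1 or 3 removes it from $\pi_{32}$, by the lemma applied from $u_1$ to $u_3$.
- Removing $u_3$ removes it from $\pi_{33}$, by the lemma applied from $u_2$ to $u_4$.
- Removing $u_4$ in column 2 removes it from $\pi_{12}$. Removing it in column 1 or 3 removes it from $\pi_{13}$, by the lemma applied from $u_3$ to $u_5$.
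- Removing $u_5$ in column $b\in\{1,3\}$ removes it from $\pi_{2b}$.

In each case, the named path loses its prescribed pivot while another hidden breakpoint remains. ∎

We use the theorem of Hales and Jewett (1963). For every finite alphabet and every $k$, there is $h$ such that each $k$-coloring of the words of length $h$ contains a monochromatic *combinatorial line*. Such a line consists of all words that have fixed letters outside a nonempty set $I$ of positions and one common, arbitrary letter on $I$.

Choose $h$ for $k$ colors and the alphabet $\{1,2,3\}^2$. Let the source and sink types be the words in $\{1,2,3\}^h$. Take $L=5^h$ layers, identified with $\{1,\dots,5\}^h$ in lexicographic order. Put

$$\Lambda(a,b)=(\lambda(a_1,b_1),\dots,\lambda(a_h,b_h)).$$

For each layer $j$, the set $\Lambda^{-1}(j)$ is a product $R_j\times C_j$. Use Definition 3.2 with $d=2$ and

$$\sigma_a(j)=2+j+\mathbf 1[a\notin R_j],\qquad \tau_b(j)=2+L-j+\mathbf 1[b\notin C_j].$$

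The increments and decrements lie in $\{0,1,2\}$. We have $w_{ab}(j)=L+4$ when $j=\Lambda(a,b)$, and $w_{ab}(j)\ge L+5$ otherwise. Eq. (5) gives $\mathrm{CR}(H_m)=O_k(nm^{L+4})$.

Fix $k$ passes that together finish every full path, and assign each path to a pass that finishes it. Given a bundle, color $(a,b)$ by the pass assigned to $\pi_{ab}$. This colors the words of length $h$ over $\{1,2,3\}^2$.

A monochromatic line gives three source types and three sink types whose nine paths are assigned to one pass. Their layers $\Lambda(a,b)$ have fixed letters outside $I$ and the corresponding entry of $\lambda$ on $I$. These five layers occur in the order required by Lemma A.4. Hence some path of the bundle has its pivot outside layer $\Lambda(a,b)$.

Lemma A.3 now gives $\mathrm{FE}_k(H_m)\ge nm^{L+5}/9^h$. Since $L\ge5$, we have $|V|=\Theta_k(m^{2L-2})$. The theorem follows with $\varepsilon_k=1/(2L-2)$. ∎

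### A.6 Proof of Theorem 4.3

*Lower bound.* Fix a chain-rule program. A *derivation* from a value descends to one operand of each addition and both operands of each multiplication. The product of the labels reached is its monomial. Since nothing cancels, the monomials of a value are exactly those of its derivations.

For a monomial $M$, define

$$\partial M=\sum_{(u,v)\text{ in }M}(\mathbf 1_v-\mathbf 1_u)\in\mathbb Z^V,$$

counting multiplicities. All monomials of $J(s,t)$ have $\partial M=\mathbf 1_t-\mathbf 1_s$. If a value $f$ occurs in a derivation from $J(s,t)$, the part below $f$ can be replaced by any other derivation from $f$. So all monomials of $f$ have the same image under $\partial$, which we denote by $\partial f$.

Take a path $\pi$ from $s$ to $t$ with at least two edges, and a derivation of its monomial. Descend while the first and last edges of $\pi$ remain together. We reach a multiplication $g=ff'$ that puts the first edge in $f$ and the last in $f'$. Among the sources and sinks, $\partial g$ is nonzero exactly at $s$ and $t$. Thus $g$ belongs to a unique pair $(s,t)$, and $f$ is its unique operand with $\partial f(s)=-1$.

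The monomial chosen from $f$ contains the first edge of $\pi$ but not the last. Therefore $\partial f$ is nonzero at some hidden vertex, and every such vertex lies on $\pi$. Fix one such vertex $v(g)$ for each $g$. The vertices belonging to $(s,t)$ then meet every path from $s$ to $t$ with at least two edges. At least $\kappa(s,t)$ multiplications belong to this pair. Summing proves $\mathrm{CR}(G)\ge K(G)$. The lower bound for $G^{(r)}$ follows from $K(G^{(r)})=r^2K(G)$.

*Upper bound.* For each $(s,t)$, use maximum flow to find a cut $C_{st}$ of size $\kappa(s,t)$. For a copy $s'$ of $s$, let $J_t(s',v)$ sum over the paths to $v$ that contain no earlier vertex of $C_{st}$. Grouping paths by their first cut vertex gives, for every copy $t'$ of $t$,

$$J(s',t')=c_{s't'}+\sum_{v\in C_{st}}J_t(s',v)J(v,t').$$

The first term is omitted if there is no direct edge, and zero terms are skipped.

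For each pair $(s',t)$, one forward sweep computes the values $J_t(s',v)$ with at most $|E|$ multiplications. For each $t'$, one backward sweep computes the values $J(v,t')$ at the same cost. The displayed sums take at most $r^2K(G)$ further multiplications. ∎

### A.7 Proof of Proposition 5.1

For each source $s$ of type $a$, compute $J(s,q)$ and $J(s,q_{3-a})$ with three multiplications in total. For each sink $t$ of type $b$, compute $J(p,t)$ and $J(p_b,t)$ with three. Then use

$$J(s,t)=\begin{cases}c_{sp}J(p,t)+c_{sp_a}J(p_a,t),&a=b,\\ J(s,q)c_{qt}+J(s,q_b)c_{q_bt},&a\ne b.\end{cases}$$

There are $2r$ sources and $2r$ sinks, so the total is $8r^2+12r$.

Now fix a complete face elimination sequence. Each source is joined to each sink by four paths, whose hidden vertex sets are

$$\begin{array}{ll}\{p,q\},\ \{p,q_a\},\ \{p_a,q\},\ \{p_a\}&\text{if }a=b,\\ \{p,q\},\ \{p,q_b\},\ \{p_a,q\},\ \{q_b\}&\text{if }a\ne b.\end{array}$$

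In either case, these paths have at least two distinct pivots. Call $(s,t)$ *expensive* if the path through $p,q$ has pivot $q$ when $a=b$, or pivot $p$ when $a\ne b$. The displayed sets show that an expensive pair has at least three distinct pivots.

Choose sources $s_1,s_2$ and sinks $t_1,t_2$, one of each type. Consider the first elimination affecting one of the four paths $s_a\to p\to q\to t_b$.

- If it removes $p$, Lemma A.1 shows that it does so on both paths from the same source $s_a$. Then $(s_a,t_a)$ is expensive.
- If it removes $q$, it does so on both paths to the same sink $t_b$. Then $(s_{3-b},t_b)$ is expensive.

There are $r^4$ such choices, and each source–sink pair belongs to $r^2$ of them. At least $r^2$ pairs are therefore expensive. So at least $9r^2$ eliminations have a triple that begins at a source and ends at a sink.

Finally, consider a hidden edge $(u,v)$. The first elimination affecting a path $s\to u\to v\to t$ has triple $(s,u,v)$ or $(u,v,t)$. Hence the former triple occurs for every source adjacent to $u$, or the latter occurs for every sink adjacent to $v$. This gives at least $2r$ eliminations for $(p,q)$ and at least $r$ for each of the other four hidden edges. All these triples are distinct from one another and from those already counted. The total is at least $9r^2+6r$. ∎
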